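\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf RMSProp Extremum Seeking with Exact Convergence\\ at a Fixed Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grushkovskaya and Ebenbauer realized the continuous-time RMSProp algorithm as an extremum seeking system and proved its practical asymptotic stability. We construct a realization with the same state and the same measurement which is Lyapunov stable and converges exactly to the minimizer at every sufficiently large fixed frequency $\omega$. The minimal value of the cost is unknown, the minimum may be degenerate, and no non-resonance conditions are imposed. Convergence is global for radially unbounded costs with Lipschitz gradient, and exponential under a Polyak--\L ojasiewicz inequality. The error with respect to RMSProp is reduced from order $\omega^{-1/3}$ to order $\omega^{-1+2/m}$, where $m$ is an arbitrarily large design integer. No law with gain $O(\omega)$ can have an error of smaller order than $\omega^{-1}$.
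\end{abstract}

\section{INTRODUCTION}

RMSProp~\cite{TH} divides each component of the gradient by the square root of a running average of its square. A continuous-time model of this method is given in~\cite{Ma}, and a global Lyapunov analysis of the iteration in~\cite{Dim}. In extremum seeking control (ESC), only values of the cost $J$ are measured, so both the gradient and its squared components have to be generated by oscillations. McNamee and Nili Ahmadabadi~\cite{McN} did this with additional gradient filters. Grushkovskaya and Ebenbauer~\cite{GE} used first- and second-order Lie brackets (cf.~\cite{Durr,PE}) and kept the original dimension $2n$. Both works prove practical stability: for fixed parameters, the solutions approach a neighborhood of the minimizer.

For gradient-type ESC, there are several ways to remove the residual error. Vector fields that vanish at the optimum~\cite{SD,GZE} require the minimal value $J^*$; they are used in the simulations of~\cite{GE}, where $J^*=0$. For unknown $J^*$, the schemes of~\cite{Sut,AT} add a state which bounds the cost from above. The closest result to ours is that of Abdelgalil and Taha~\cite{AT}, who obtain exact convergence at a fixed frequency under two-sided power bounds on the gradient and the Hessian. Unbiased ESC~\cite{YDK} uses filters and exponentially time-varying gains for strongly convex costs. Dither amplitudes driven by a gradient estimate appear in~\cite{Atta,BS}, and global practical stability is studied in~\cite{AP}.

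The aim of this paper is to replace practical stability in the main theorem of~\cite{GE} by exact convergence, without adding a state or strengthening the assumptions on $J$. We use the second-moment variable of RMSProp to set the amplitude of the dither.

The contributions are the following. First, we design a periodic control-affine system in dimension $2n$ which keeps the second moments positive, and we prove Lyapunov stability and exact convergence, semi-globally or globally. Second, we show that it follows the classical RMSProp dynamics with error $O(\omega^{-1+2/m})$ and recovers their worst-case exponential rate up to an arbitrarily small loss. Third, we prove that the positive initialization, the nonsmoothness at zero second moment, and the limiting order $\omega^{-1}$ cannot be avoided.

The design uses several known tools: the cost enters as a phase, as in~\cite{SK}; flows are applied one after another, as in~\cite{FBE,AGE}; commutators are refined by a recursion of the type used in~\cite{Suz,CW}; and sinusoidal phase flows are treated as M\"obius maps, as in~\cite{MMS}.

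Section~\ref{sec_ref} recalls the reference dynamics and the result of~\cite{GE}. Section~\ref{sec_ES} contains the new system and the main results. Examples and conclusions follow in Sections~\ref{sec_ex} and~\ref{sec_con}. All proofs are in the Appendices.

\emph{Notations:} $\nabla_iJ=\partial J/\partial x_i$;\\
$e_j$ -- the $j$-th coordinate vector; $\mathrm i$ -- the imaginary unit;\\
$[f,g]=\frac{\partial g}{\partial x}f-\frac{\partial f}{\partial x}g$ -- the Lie bracket;\\
$q=(x,v)$ and $\bar q=(\bar x,\bar v)$ -- the states of the reference system and of the ESC system.

\section{RMSProp dynamics}\label{sec_ref}

The reference system is
\begin{equation}\label{RMS}
\dot x_i=-\alpha_i\frac{\nabla_iJ(x)}{\sqrt{v_i+\epsilon}},\qquad
\dot v_i=-\beta_i\big(v_i-\nabla_iJ(x)^2\big),
\end{equation}
with $\epsilon,\alpha_i,\beta_i>0$, $i=1,\dots,n$.

\begin{assumption}[Cost function]\label{ass_J}
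\textit{The function $J$ is defined on a domain $\mathcal D\subseteq\mathbb R^n$ and has a locally Lipschitz gradient. There is an $x^*\in\mathcal D$ such that $J(x)>J^*:=J(x^*)$ and $\nabla J(x)\ne0$ for all $x\ne x^*$.}
\end{assumption}

Put $q^*=(x^*,0)$ and $Q(w)=\sqrt{w+\epsilon}-\sqrt\epsilon$. For $0<\gamma<2\min_i\alpha_i/\beta_i$, the function
\begin{equation}\label{V0}
V_0(q)=J(x)-J^*+\gamma\sum_{i=1}^nQ(v_i)
\end{equation}
decreases along the solutions of~\eqref{RMS} with $v_i\ge0$. A function of similar structure is used in~\cite{Dim}. Exponential rates will be stated under the Polyak--\L ojasiewicz inequality
\begin{equation}\label{PL}
\|\nabla J(x)\|^2\ge2\kappa(J(x)-J^*)\quad\text{near }x^*,\quad\kappa>0,
\end{equation}
in terms of
$$
\lambda^*=\min_i\min\{2\kappa\alpha_i/\sqrt\epsilon,\ \beta_i\}.
$$
Under~\eqref{PL}, RMSProp itself guarantees no better rate for $\|x-x^*\|^2+\|v\|$. Indeed, for $J=\kappa\|x\|^2/2$ one has $|x_i(t)|\ge|x_i(0)|e^{-\kappa\alpha_it/\sqrt\epsilon}$ and $v_i(t)\ge v_i(0)e^{-\beta_it}$.

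In~\cite[Theorem~2]{GE}, the point $q^*$ is shown to be practically uniformly asymptotically stable for a Lie bracket realization of~\eqref{RMS}, provided that $J\in C^2$ satisfies Assumption~\ref{ass_J} and the dither frequencies are non-resonant. The $\bar x$-equation of that system contains the functions $\psi_1(J)$, $\psi_2(J)$ with $[\psi_1,\psi_2]\equiv1$, multiplied by dithers of size $\omega^{2/3}$. These functions have no common zero. Hence $q^*$ is not an equilibrium, and $\bar x$ keeps oscillating with amplitude of order $\omega^{-1/3}$. Exact convergence therefore calls for different vector fields.

\section{An exactly convergent RMSProp ESC algorithm}\label{sec_ES}

\subsection{Extremum seeking system and its stability}

Fix an integer $m\ge3$. For $\omega>2\pi$, put
\begin{equation}\label{scales}
h=2\pi/\omega,\qquad\mu=h^{1/m},\qquad\delta=h^{1-2/m}.
\end{equation}
Thus $\delta\mu^2=h$ and $\mu^{m-2}=\delta$.

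\paragraph{Main idea}
Let $n=1$. If $\dot x=a\sin(kJ(x)+\varphi)$, then the phase $\theta=kJ(x)$ satisfies
$$
\dot\theta=z\sin(\theta+\varphi),\qquad z=kaJ'(x).
$$
We take $a$ of order $\delta\mu\sqrt v$ and $k$ of order $1/(\delta v)$. The oscillations then vanish with $v$, and $z$ is of order $\mu J'(x)/\sqrt v$. The unknown value $J^*$ shifts the phase by an arbitrary amount, so we need compositions of flows whose effect is almost independent of the initial phase. The first one produces the descent step.

\begin{lemma}\label{lem_desc}
\textit{There are $R\in\mathbb N$, $b_l\in\mathbb R$ and $\varphi_l\in\{0,\pi/2\}$ with the following property. Let $W_z$ be the map obtained by following $\dot\theta=zb_l\sin(\theta+\varphi_l)$ for unit time, successively for $l=1,\dots,R$. Then
$$
W_z(\theta)=\theta-z^2+O(|z|^m)
$$
uniformly in $\theta\in\mathbb R$ and $|z|\le2$.}
\end{lemma}

The second one produces the squared gradient. Accuracy for small $z$ is not enough here. If $v$ is too small, then $z$ is large, and a wrong estimate could drive $v$ to zero and stop the search away from $x^*$. The estimate must therefore stay positive for all $z\neq0$.

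Let $G$ be the Taylor polynomial of order $m-1$ of $4\operatorname{artanh}^2\xi$ at $\xi=0$, and put $g(\theta)=\operatorname{Re}G(e^{\mathrm i\theta})$. For example, $g(\theta)=4\cos2\theta$ if $m=4$. Let $\Phi_z$ be the time-$z$ flow of $\dot\theta=-\sin\theta$.

\begin{lemma}\label{lem_sq}
\textit{Let $N\ge32mG(1)$ be an integer and
$$
F(\theta,z)=\frac1N\sum_{l=1}^Ng\big(\Phi_z(\theta+2\pi l/N)\big).
$$
There are $c,C>0$ such that, for all $\theta,z\in\mathbb R$,}
\begin{gather*}
|F(\theta,z)-z^2|\le C|z|^m,\\
c\min\{z^2,1\}\le F(\theta,z)\le C\min\{z^2,1\}.
\end{gather*}
\end{lemma}

Each term of $F$ is obtained by moving $x$, adding a multiple of $g$ to $v$, and moving $x$ back. The gain $k$ must not change meanwhile, since any change would be multiplied by $J$ in the phase. For these motions we replace $\sqrt v$ by two staircase functions. Choose $\chi_j,r_j\in C^\infty((0,\infty);\mathbb R)$, $j=1,2$, with
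\begin{equation}\label{stairs}
\begin{gathered}
\chi_j\ge0,\quad\chi_1+\chi_2\equiv1,\quad r_j>0,\quad\chi_jr_j'\equiv0,\\
\chi_j(4w)=\chi_j(w),\qquad r_j(4w)=2r_j(w).
\end{gathered}
\end{equation}
For instance, in the variable $\log_4w$ modulo $1$, let $\chi_1$ vanish on $[0,\frac14]$ and $\chi_2$ on $[\frac12,\frac34]$, and let $r_j$ double smoothly on the corresponding interval and be locally constant elsewhere. By~\eqref{stairs}, the functions $r_j(w)/\sqrt w$, $\sqrt w/r_j(w)$ and $w\chi_j'(w)$ are bounded.

\paragraph{Multi-variable case}
For $i=1,\dots,n$, $j=1,2$ and $l=1,\dots,N$, define the probing and reading fields by
\begin{equation}\label{fields1}
\begin{aligned}
f^{\rm p}_{ijl}(\bar q)&=-\delta\mu\,r_j(\bar v_i)\sin(\theta_{ijl})\,e_i,\\
f^{\rm r}_{ijl}(\bar q)&=\frac{\beta_i\delta}{N}\chi_j(\bar v_i)r_j(\bar v_i)^2g(\theta_{ijl})\,e_{n+i},\\
\theta_{ijl}&=\frac{J(\bar x)}{\delta r_j(\bar v_i)^2}+\frac{2\pi l}N.
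\end{aligned}
\end{equation}
For $l=1,\dots,R$, define the descent fields by
\begin{equation}\label{fields2}
\begin{gathered}
f^{\rm d}_{il}(\bar q)=a_ib_l\sin\big(k_iJ(\bar x)+\varphi_l\big)e_i,\\
a_i=\frac{\alpha_i\delta\mu\sqrt{\bar v_i}}{\sqrt{\bar v_i+\epsilon}},\qquad
k_i=\frac{\sqrt{\bar v_i+\epsilon}}{\alpha_i\delta\bar v_i}.
\end{gathered}
\end{equation}
The \emph{$i$-th cycle} is the following ordered list of fields:
\begin{itemize}
\item for $j=1$ and then for $j=2$, the \emph{block} of triples $f^{\rm p}_{ijl},\,f^{\rm r}_{ijl},\,-f^{\rm p}_{ijl}$, $l=1,\dots,N$;
\item the field $-\beta_ih\bar v_ie_{n+i}$;
\item the fields $f^{\rm d}_{i1},\dots,f^{\rm d}_{iR}$.
\end{itemize}
Concatenating the cycles for $i=1,\dots,n$ gives a list $f_1,\dots,f_S$, where $S=n(6N+1+R)$ does not depend on $\omega$. Let $u\ge0$ be a smooth $2\pi$-periodic function, supported in $(0,2\pi/S)$ modulo $2\pi$, with $\int_0^{2\pi}u=1$. The extremum seeking system is
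\begin{equation}\label{ES}
\dot{\bar q}=\omega\sum_{\ell=1}^Sf_\ell(\bar q)\,u\Big(\omega t-\frac{2\pi(\ell-1)}S\Big).
\end{equation}
On each period $[kh,(k+1)h]$, $k\in\mathbb Z$, its solutions run through the unit-time flows of $f_1,\dots,f_S$. The equations for $(\bar x_i,\bar v_i)$ involve only $t$, $\bar v_i$ and the current value $J(\bar x)$. We refer to $n,m,\epsilon,\alpha_i,\beta_i,b_l,\varphi_l,N,\chi_j,r_j,u$ as the \emph{design data}. They do not depend on $J$ or $\omega$.

To describe the initial conditions, let $\mathcal K\subset\mathcal D$ be any compact neighborhood of $x^*$, let $0<c_0<\min_{\partial\mathcal K}(J-J^*)$ and $M>0$, and put
$$
\mathcal S_0=\{x\in\mathcal K:J(x)-J^*\le c_0\}\times(0,M]^n.
$$

\begin{theorem}\label{thm_main}
\textit{Let Assumption~\ref{ass_J} hold. For every such $\mathcal S_0$ there are $\omega_0,C_0>0$ with the following properties. For all $\omega>\omega_0$, $t_0\in\mathbb R$ and $q^0=(x^0,v^0)\in\mathcal S_0$, the solution of~\eqref{ES} with $\bar q(t_0)=q^0$ exists on $[t_0,\infty)$ and has $\bar v_i(t)>0$. Moreover:
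\begin{enumerate}
\item For every $\rho>0$ there is a $\rho'>0$, independent of $\omega$ and $t_0$, such that $\|q^0-q^*\|\le\rho'$ implies $\|\bar q(t)-q^*\|\le\rho$ for all $t\ge t_0$.
\item For every $\rho>0$ there is a $T_\rho$, independent of $\omega,t_0,q^0$, such that $\|\bar q(t)-q^*\|\le\rho$ whenever
$$
t\ge t_0+T_\rho+C_0\,\omega^{-2/m}\sum_{i=1}^n\ln\frac M{v_i^0}.
$$
In particular, $\bar q(t)\to q^*$ and $\dot{\bar q}(t)\to0$ as $t\to\infty$.
\item Let $q(t)$ solve~\eqref{RMS} with $q(t_0)=q^0$. For all $T,\underline v>0$ there is a $C_1$, independent of $\omega,t_0,q^0$, such that $\min_iv_i^0\ge\underline v$ implies
$$
\|\bar q(t)-q(t)\|\le C_1\omega^{-1+2/m},\quad t\in[t_0,t_0+T].
$$
Also, $\sup_{t\ge t_0}\|\bar q(t)-q(t)\|\to0$ as $\omega\to\infty$.
\item If~\eqref{PL} holds and $0<\lambda<\lambda^*$, there is an $\omega_\lambda\geq\omega_0$ such that, for each $\omega>\omega_\lambda$, every solution starting in $\mathcal S_0$ satisfies
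$$
\|\bar x(t)-x^*\|^2+\|\bar v(t)\|=O(e^{-\lambda t}),\quad t\to\infty.
$$
\item Let $\mathcal D=\mathbb R^n$, let $J$ be radially unbounded, and let $\nabla J$ be globally $L$-Lipschitz. Then $\omega_0$ depends only on $L$ and the design data, and $\omega_\lambda$ does not depend on $\mathcal S_0$. Thus one frequency gives convergence from all of $\mathbb R^n\times(0,\infty)^n$.
\end{enumerate}}
\end{theorem}

The proof is given in Appendix~B. In contrast to practical stability, $\omega_0$ does not depend on the accuracy $\rho$. Averaging on a compact set does not suffice for this, because the gains in~\eqref{fields1} and~\eqref{fields2} are unbounded near $q^*$. Moreover, the motion of the other coordinates can make $|\nabla_iJ|/\sqrt{\bar v_i}$ large at arbitrarily late times, and the $i$-th descent step is then unreliable. By Lemma~\ref{lem_sq}, $\bar v_i$ grows quickly in this situation. A correction of $V_0$ uses this growth to offset any increase of $J$, and the same growth limits the total duration of such episodes.

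\begin{remark}
The variable $\bar v$ is internal to the controller. Given data with $0\le v_i^0\le M$, as in~\cite{GE}, one may start from $\bar v_i(t_0)=\max\{v_i^0,M/\omega\}$. The last term in statement~2) is then at most $nC_0\omega^{-2/m}\ln\omega$, so the convergence time is uniform over all these data and all $\omega>\omega_0$.
\end{remark}

\subsection{Limits of RMSProp extremum seeking}

System~\eqref{ES} extends continuously, but not smoothly, to $\bar v_i=0$, where the $i$-th channel stops. To see that these features are needed, consider a law
\begin{equation}\label{general}
(\dot{\bar x}_i,\dot{\bar v}_i)=\mathcal F_i\big(t,\bar v_i,J(\bar x)\big),\qquad i=1,\dots,n,
\end{equation}
where the functions $\mathcal F_i(t,w,y)$ are continuous, periodic in $t$, defined at least for $w\ge0$, and independent of $J$. Both~\eqref{ES} and the system of~\cite[Theorem~2]{GE} have this form.

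\begin{theorem}\label{thm_lim}
\textit{For laws of the form~\eqref{general}, the following hold.
\begin{enumerate}
\item Suppose that $(x^*,0)$ is an equilibrium for every cost $J^*+\|x-x^*\|^2$. Then $\mathcal F_i(t,0,y)\equiv0$, so every point $(x,0)$ is an equilibrium for every cost.
\item Suppose in addition that the $\mathcal F_i$ are $C^1$ up to $w=0$, and that for $J=\|x\|^2$ some solution with all $\bar v_i>0$ tends to $0$ exponentially. Then, for $J=\|x-e_1\|^2-1$, some solutions with all $\bar v_i>0$ stay away from the minimizer.
\item Let $J_\pm=\|x\pm e_1\|^2$ and $q^0=(0,v^0)$ with all $v_i^0>0$. Fix $T>0$ and a neighborhood $\mathcal N$ of $(q^0,1)$. There is a $c>0$, independent of the law, with the following property. If the right-hand side of~\eqref{general} is $\Lambda$-Lipschitz in $(\bar q,y)\in\mathcal N$, $\Lambda\ge1$, then solutions $\bar q_\pm$ of~\eqref{general} and $q_\pm$ of~\eqref{RMS} on $[0,T]$ with costs $J_\pm$ and initial value $q^0$ satisfy
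$$
\max_\pm\max_{t\in[0,T]}\|\bar q_\pm(t)-q_\pm(t)\|\ge c/\Lambda.
$$
\end{enumerate}}
\end{theorem}

The proof is given in Appendix~C. Differentiating~\eqref{fields1} and~\eqref{fields2} shows that~\eqref{ES} has $\Lambda=O(\omega)$ on compact sets with $\bar v_i>0$. Among laws with such a gain, the supremum of the attainable approximation exponents is therefore exactly~$1$.

\section{Examples}\label{sec_ex}

We apply Theorem~\ref{thm_main} to the two test costs of~\cite{GE}, shifted by an unknown constant $J^*$, and to a degenerate cost. Let $\alpha_i=\beta_i=1$ and $\epsilon=10^{-6}$.

\subsection{A cost that is flat at infinity}
For $J(x)=J^*+\frac12(1-e^{-x^2})$, every bounded subset of $\mathbb R\times(0,\infty)$ lies in some $\mathcal S_0$, and~\eqref{PL} holds with $\kappa=1/2$. Statement~4) gives semi-global exponential convergence with any rate $\lambda<1$.

\subsection{Costs of two variables}
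For $J(x)=J^*+x_1^2+x_2^2/20$, we have $L=2$ and $\kappa=1/10$. Statements~4) and~5) give global exponential convergence with any rate $\lambda<1$.

The cost $J(x)=J^*+x_1^2+x_2^4$ is not strongly convex. It also violates the two-sided gradient bounds of~\cite{AT}, since the two axes require different exponents. Statements~1)--3) still apply on every bounded set of initial data with $v_i^0>0$.

\section{Conclusions}\label{sec_con}

The classical RMSProp dynamics have an extremum seeking realization in their own state space which is Lyapunov stable and converges exactly at a fixed frequency, without knowledge of $J^*$. Its approximation exponent can be brought arbitrarily close to the best possible one.

The construction has two practical drawbacks. The number of pulses per period is large and grows with $m$; neither this number nor the dependence of $\omega_0$ on $\epsilon$ has been optimized. Also, the gains grow as $\bar v_i\to0$, and our analysis assumes exact measurements of a static cost. The behavior under measurement noise remains to be studied.

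\section*{Appendix A. Proofs of Lemmas~\ref{lem_desc} and~\ref{lem_sq}}

\emph{Proof of Lemma~\ref{lem_desc}.}
For $m=3$, follow $z\sin\theta$, $z\cos\theta$, $-z\sin\theta$, $-z\cos\theta$. Since $[\sin,\cos]\equiv-1$, the resulting map is $\theta-z^2+O(|z|^3)$.

Suppose that $W_z$ has the required property for some $m\ge3$. The function $W_z(\theta)-\theta$ is smooth and periodic in $\theta$, so
$$
W_z^{\pm1}(\theta)=\theta\mp z^2\pm z^mA(\theta)+O(|z|^{m+1})
$$
with a smooth periodic $A$. The inverse map is a composition of the same type, with reversed order and signs. Put $\sigma_1=(2-2^{2/m})^{-1/2}$ and $\sigma_2=2^{1/m}\sigma_1$. Each map moves $\theta$ by $O(z^2)$, and hence
\begin{multline*}
W_{\sigma_1z}\circ W_{\sigma_1z}\circ W_{\sigma_2z}^{-1}(\theta)=\theta-(2\sigma_1^2-\sigma_2^2)z^2\\
+(2\sigma_1^m-\sigma_2^m)z^mA(\theta)+O(|z|^{m+1}).
\end{multline*}
The two coefficients in parentheses equal $1$ and $0$. This proves the claim for $m+1$. \hfill$\blacksquare$

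\emph{Proof of Lemma~\ref{lem_sq}.}
In the variable $w=e^{\mathrm i\theta}$, the equation $\dot\theta=-\sin\theta$ reads $\dot w=(1-w^2)/2$. Thus $\Phi_z$ acts as
$$
\mathcal M(w)=\frac{w+\xi}{1+\xi w},\qquad\xi=\tanh(z/2).
$$
The function $G(\mathcal M(w))=\sum_{k\ge0}d_kw^k$ is holomorphic for $|\xi w|<1$. Therefore the mean of $g\circ\Phi_z$ is $d_0=G(\xi)$, and
\begin{equation}\label{alias}
F(\theta,z)-G(\xi)=\operatorname{Re}\sum_{k\ge1}d_{kN}e^{\mathrm ikN\theta}.
\end{equation}
The polynomial $G$ is even, has nonnegative coefficients, and starts with $4\xi^2$. Hence $4\xi^2\le G(\xi)\le G(1)\xi^2$.

For $\xi=0$ we have $F=0$. Let $0<|\xi|\le1/4$. On the circle $|w|=1/(2|\xi|)$ we have $|\mathcal M(w)|\le2/|\xi|$, so Cauchy's estimate gives $|d_k|\le G(1)(2/|\xi|)^m(2|\xi|)^k$. By~\eqref{alias} and the choice of $N$,
$$
\begin{aligned}
|F-G(\xi)|&\le2G(1)4^m(2|\xi|)^{N-m}\\
&\le2^{5m+1-N}G(1)|\xi|^m\le|\xi|^m.
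\end{aligned}
$$

Let $|\xi|>1/4$. Since $\Phi_z$ is a homeomorphism of the circle, $g\circ\Phi_z$ has the same total variation as $g$, which is at most $4mG(1)$. An average over $N$ equally spaced points differs from the mean by at most the total variation divided by $N$. Thus $|F-G(\xi)|\le1/8\le2\xi^2$.

In both cases $2\xi^2\le F\le(G(1)+2)\xi^2$, which gives the two-sided bound. We also have $|F-G(\xi)|\le C|z|^m$. Finally, $|G(\xi)-z^2|\le C|z|^m$ holds for $|z|\le1$ because $z^2=4\operatorname{artanh}^2\xi$, and for $|z|>1$ because $G(\xi)$ is bounded. \hfill$\blacksquare$

\section*{Appendix B. Proof of Theorem~\ref{thm_main}}

\emph{Step 0. Reduction and conventions.}
Take a smooth $\zeta\ge0$ with compact support in $\mathcal D$ and $\zeta=1$ near $\mathcal K$, and replace $J$ by $J^*+\zeta(J-J^*)$. Step~5 shows that $\bar x(t)$ stays in $\mathcal K$, which justifies this replacement. In the setting of statement~5), we leave $J$ unchanged. In either case $J\ge J^*$ on $\mathbb R^n$, and $\nabla J$ is globally $L$-Lipschitz for some $L>0$. Evaluating $J$ at $x-\nabla J(x)/L$ gives
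\begin{equation}\label{gradbound}
\|\nabla J(x)\|^2\le2L(J(x)-J^*).
\end{equation}
Steps~1--4 use only these properties of $J$. In these steps, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $L$ and the design data, and may change from line to line. All estimates, and all lower bounds on $\omega$, are uniform over $\mathbb R^n\times(0,\infty)^n$.

\emph{Step 1. Existence and positivity.}
The fields are locally Lipschitz on $\mathbb R^n\times(0,\infty)^n$. Their $\bar x_i$-components are bounded by $C\delta\mu\sqrt{\bar v_i}$, and their $\bar v_i$-components by $C\delta\bar v_i$. Hence, for every $\omega>2\pi$, solutions exist for all times and keep $\bar v_i>0$. For $|t-t'|\le h$,
\begin{equation}\label{apriori}
\Big|\ln\frac{\bar v_i(t)}{\bar v_i(t')}\Big|\le C\delta,\quad
|\bar x_i(t)-\bar x_i(t')|\le C\delta\sqrt{\bar v_i(t')}.
\end{equation}
From now on, $\omega$ is so large that the ratio in~\eqref{apriori} lies in $[1/2,2]$.

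\emph{Step 2. Estimates for one cycle.}
Let the $i$-th cycle map $(x,v)$ to $(x^+,v^+)$. Only $x_i$ and $v_i$ change. Put
\begin{gather*}
p=\nabla_iJ(x),\qquad P=\sqrt{v_i+\epsilon},\qquad z=\mu|p|/\sqrt{v_i},\\
s=\min\{|p|,\sqrt{v_i}/\mu\}=\min\{z,1\}\sqrt{v_i}/\mu,
\end{gather*}
and define $Y$ and $H$ by
\begin{equation}\label{cycle}
v_i^+=v_i+h\beta_i(Y-v_i),\qquad x_i^+=x_i-h\alpha_iH/P.
\end{equation}
We claim that, for some $c_Y>0$ and all large $\omega$,
\begin{align}
&|Y-p^2|\le Cz^{m-2}p^2+C\delta(s^2+v_i),\label{Y1}\\
&c_Ys^2-C\delta v_i\le Y\le Cs^2+C\delta v_i,\label{Y2}\\
&|H-p|\le Cz^{m-2}|p|+C\delta(s+\sqrt{v_i}),\label{H1}\\
&|H|\le C(s+\sqrt{v_i}),\label{H2}\\
&|J(x^+)-J(x)|\le C\delta v_i/P.\label{Jjump}
\end{align}

Consider the $j$-th block. Since $\chi_jr_j'\equiv0$, the value $r=r_j(\bar v_i)$ is constant throughout the block. It is comparable to $\sqrt{v_i}$ by~\eqref{apriori}. The third flow of each triple therefore reverses the $\bar x$-motion of the first one, and every triple starts and ends at $\bar x=x$.

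Along the flow of $f^{\rm p}_{ijl}$, with flow time $\tau\in[0,1]$,
$$
\frac{d\theta_{ijl}}{d\tau}=-\frac\mu r\nabla_iJ(\bar x)\sin\theta_{ijl},\qquad\|\bar x-x\|\le\delta\mu r.
$$
With $\theta=J(x)/(\delta r^2)$, the phase during the subsequent reading is thus $\Phi_{Z_l}(\theta+2\pi l/N)$, where
$$
Z_l=\frac\mu r\int_0^1\nabla_iJ(\bar x)\,d\tau,\qquad\Big|Z_l-\frac{\mu p}r\Big|\le L\delta\mu^2=Lh.
$$
All readings in the block are flows of the single scalar field $\chi_j$, so their signed flow times add. Since $|\partial_Zg(\Phi_Z)|\le\max|g'|$, the total time is
$$
\beta_i\delta r^2\big(F(\theta,\mu p/r)+O(h)\big)=h\beta_iY_j,
$$
where $Y_j=r^2\mu^{-2}F(\theta,\mu p/r)+O(\delta v_i)$. By Lemma~\ref{lem_sq}, $Y_j$ satisfies~\eqref{Y1} and~\eqref{Y2}. By~\eqref{apriori}, $\chi_j=\chi_j(v_i)+O(\delta)$ between the initial and final values of $\bar v_i$. Hence the block changes $\bar v_i$ by $h\beta_iY_j(\chi_j(v_i)+O(\delta))$. The flow after the two blocks multiplies $\bar v_i$ by $e^{-\beta_ih}$. As $h\le\delta$, we obtain
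$$
Y=\chi_1(v_i)Y_1+\chi_2(v_i)Y_2+O\big(\delta(s^2+v_i)\big).
$$
This proves~\eqref{Y1} and~\eqref{Y2} for large $\omega$.

During the descent flows, $\bar v_i=v_i^+$. Thus $a_i$ and $k_i$ are constant, and
$$
k_ia_i=\frac\mu{\sqrt{v_i^+}},\qquad k_ia_i^2=\frac{h\alpha_i}P\big(1+O(\delta)\big).
$$
The phase $\theta=k_iJ(\bar x)$ satisfies
\begin{equation}\label{phase}
\frac{d\theta}{d\tau}=k_ia_i\nabla_iJ(\bar x)\,b_l\sin(\theta+\varphi_l).
\end{equation}
By uniqueness, $\theta+\varphi_l$ cannot cross $\pi\mathbb Z$ during the $l$-th flow. Hence $|J(x^+)-J(x)|\le\pi R/k_i$, which gives~\eqref{Jjump}.

Throughout these flows, $\|\bar x-x\|\le Ca_i$. If $z>1$, then $a_i\le Chs/P$. So $|H|\le Cs\le C|p|$, and~\eqref{H1}, \eqref{H2} follow.

Let $z\le1$ and $Z=k_ia_ip$, so that $|Z|\le2z\le2$. We have
$$
\frac{x_i^+-x_i}{a_i}=\sum_{l=1}^R\int_0^1b_l\sin(\theta+\varphi_l)\,d\tau.
$$
Let $X$ be the value of this sum when $k_ia_i\nabla_iJ(\bar x)$ in~\eqref{phase} is replaced by $Z$. Then $ZX=W_Z(\theta^0)-\theta^0$, where $\theta^0$ is the initial phase. Lemma~\ref{lem_desc} gives $X=-Z+O(|Z|^{m-1})$, and this extends to $Z=0$ by continuity. The true coefficient in~\eqref{phase} is $Z+O(k_ia_i^2)$. By Gr\"onwall's inequality, the true sum is $X+O(k_ia_i^2)$. Consequently,
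$$
x_i^+-x_i=-k_ia_i^2\big(p+O(z^{m-2}|p|)+O(a_i)\big).
$$
Since $a_i\le C\delta\sqrt{v_i}$ and $s=|p|$, this proves~\eqref{H1} and~\eqref{H2}.

\emph{Step 3. A Lyapunov function for one period.}
Fix $\vartheta\in(0,1/2]$. With parameters $z_0\in(0,1]$ and $\nu,\gamma>0$ to be chosen, put $B=2/z_0^2$ and
\begin{gather*}
\Psi(x,v)=\sum_{j=1}^nQ\big(\min\{v_j,\,B\mu^2\nabla_jJ(x)^2\}\big),\\
V=V_0-\nu\Psi.
\end{gather*}
Below, $o(1)$ denotes quantities that tend to zero as $\omega\to\infty$, uniformly in the state, for fixed $z_0,\nu,\gamma$. From $Q(w)\le w/(2\sqrt\epsilon)$ and~\eqref{gradbound}, for large $\omega$,
\begin{equation}\label{equiv}
\tfrac12V_0\le(1-o(1))V_0\le V\le V_0.
\end{equation}

Consider a period which starts at $q_k$ and ends at $q_{k+1}$. Let $s_i,z_i,P_i,v_i$ be the quantities of Step~2 at the start of its $i$-th cycle. Note that $v_i$ is also the corresponding component of $q_k$. Put
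$$
E=\sum_{i=1}^n\frac{s_i^2+v_i}{P_i},\qquad D=\sum_{i=1}^n\frac{\alpha_is_i^2+\gamma\beta_iv_i/2}{P_i}.
$$
Since $P_i\ge\sqrt\epsilon$, estimate~\eqref{H2} gives
\begin{equation}\label{dx}
\frac{s_i+\sqrt{v_i}}{P_i}\le C\sqrt E,\qquad|x_i^+-x_i|\le Ch\sqrt E.
\end{equation}
For the $i$-th cycle, split the increment of $\Psi$ into
\begin{align*}
\Delta_v&=\Psi(x,v^+)-\Psi(x,v),\\
\Delta_x&=\Psi(x^+,v^+)-\Psi(x,v^+).
\end{align*}
The function $y\mapsto Q(\min\{w,B\mu^2y^2\})$ has Lipschitz constant $\sqrt B\mu\sqrt{w/(w+\epsilon)}$. Hence, by~\eqref{apriori} and~\eqref{dx},
\begin{equation}\label{Dx}
|\Delta_x|\le C\sqrt B\mu hE=o(1)hE.
\end{equation}

Next we show that $\Delta_v\ge0$. If $z_i<z_0/2$, then $B\mu^2p^2<v_i/2\le\min\{v_i,v_i^+\}$, so $\Delta_v=0$. If $z_i\ge z_0/2$, then $v_i\le4\mu^2s_i^2/z_0^2$. For large $\omega$, \eqref{Y2} then yields
\begin{equation}\label{growth}
v_i^+-v_i\ge h\beta_ic_Ys_i^2/2,
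\end{equation}
so again $\Delta_v\ge0$. We distinguish two cases.

\textit{Case 1: $z_i\le z_0$.} Here $s_i=|p|$ and $z_i^{m-2}\le z_0$. We use
$$
J(x^+)-J(x)\le p(x_i^+-x_i)+\tfrac L2|x_i^+-x_i|^2
$$
together with~\eqref{H1} and~\eqref{dx}. This gives
\begin{multline*}
J(x^+)-J(x)-\nu\Delta_v\\
\le-(1-Cz_0)h\alpha_is_i^2/P_i+o(1)hE.
\end{multline*}
Choose $z_0$ so that $Cz_0\le\vartheta/4$ in this estimate.

\textit{Case 2: $z_i>z_0$.} Here $B\mu^2p^2>2v_i\ge v_i^+$. By~\eqref{growth},
$$
\Delta_v=Q(v_i^+)-Q(v_i)\ge\frac{v_i^+-v_i}{3P_i}\ge\frac{h\beta_ic_Ys_i^2}{6P_i}.
$$
Since $\delta v_i\le hs_i^2/z_0^2$, estimate~\eqref{Jjump} gives
$$
J(x^+)-J(x)-\nu\Delta_v\le\Big(\frac C{z_0^2}-\frac{\nu\beta_ic_Y}6\Big)\frac{hs_i^2}{P_i}.
$$
Choose $\nu$ so that the bracket is at most $-\alpha_i$ for every $i$.

In both cases, the concavity of $Q$ and~\eqref{Y2} imply
$$
Q(v_i^+)-Q(v_i)\le\frac h{P_i}\Big(Cs_i^2-\frac{\beta_iv_i}2\Big)+o(1)hE.
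$$
Choose $\gamma_0$ so that $C\gamma_0\le\vartheta\min_i\alpha_i/4$ for this $C$, and fix any $\gamma\in(0,\gamma_0]$. The ratio $E/D$ is then bounded. Adding the above estimates and~\eqref{Dx} over the $n$ cycles, we obtain for large $\omega$
\begin{equation}\label{mono}
V(q_{k+1})-V(q_k)\le-\big(1-\tfrac\vartheta2-o(1)\big)hD\le0.
\end{equation}

Call the period \emph{regular} if $z_i\le1$ for all $i$, and put
$$
U(q)=\sum_{i=1}^n\frac{\alpha_i\nabla_iJ(x)^2+\gamma\beta_iv_i/2}{\sqrt{v_i+\epsilon}}.
$$
In a regular period, \eqref{dx} shows that $|\nabla_iJ|\le s_i+Ch\sqrt E$ at $q_k$. Hence $U(q_k)\le D+ChE=(1+o(1))D$. For large $\omega$, every regular period therefore satisfies
\begin{equation}\label{strict}
V(q_{k+1})-V(q_k)\le-(1-\vartheta)hU(q_k).
\end{equation}

\emph{Step 4. Counting the irregular periods.}
Let $t_1$ be the first multiple of $h$ with $t_1\ge t_0$, and put $q_k=\bar q(t_1+kh)$. By~\eqref{cycle} and~\eqref{Y2}, every cycle satisfies
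\begin{equation}\label{lower}
\ln(v_i^+/v_i)\ge-Ch.
\end{equation}
If $z_i>1$, then $hs_i^2=\delta v_i$, and~\eqref{growth} gives $\ln(v_i^+/v_i)\ge c\delta$. Suppose that $\bar v_i\le M'$ along the solution, and let $I_k$ be the number of irregular periods among the first $k$. Summing the logarithms over all their cycles gives
$$
c\delta I_k-Cnkh\le\sum_{i=1}^n\ln\frac{M'}{\bar v_i(t_1)}=:\Gamma.
$$
Recall that $h/\delta=\mu^2$. For large $\omega$, it follows that
\begin{equation}\label{count}
(k-I_k)h\ge(1-\vartheta)kh-C\mu^2\Gamma.
\end{equation}

\emph{Step 5. Stability and convergence.}
Take $\vartheta=1/2$. Fix $c_1$ with $c_0<c_1<\min_{\partial\mathcal K}(J-J^*)$, and fix $\gamma\le\gamma_0$ with $c_0+\gamma nQ(M)<c_1$. By~\eqref{apriori}, $V_0(\bar q(t_1))\le c_1$ for all $q^0\in\mathcal S_0$ and large $\omega$. By~\eqref{equiv} and~\eqref{mono},
$$
V_0(q_k)\le(1+o(1))c_1\le2c_1\quad\text{for all }k\ge0.
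$$
Thus $\bar v_i(t)\le M'$ for some $M'\ge M$ independent of $\omega,t_0,q^0$. Moreover, \eqref{gradbound} and~\eqref{apriori} give $J(\bar x(t))-J^*\le c_1+o(1)$ for all $t\ge t_0$. For large $\omega$, $\bar x(t)$ never reaches $\partial\mathcal K$. All $q_k$ therefore lie in the compact set $\mathcal S'=\mathcal K\times[0,M']^n$. This fixes $\omega_0$.

In the setting of statement~5), take $\gamma=\gamma_0$ instead, and let $\omega_0$ be the threshold from Steps~1--4. It depends only on $L$ and the design data. By~\eqref{apriori}, $V_0(\bar q(t_1))$ has a bound $c_1$ which is uniform over $q^0\in\mathcal S_0$, $t_0$ and $\omega$. All $q_k$ lie in the compact set $\mathcal S'=\{q:v_i\ge0,\ V_0(q)\le2c_1\}$, and we again obtain a bound $M'$. The rest of the proof is the same in both settings.

On $\mathcal S'$, the continuous functions $V_0$ and $U$ vanish only at $q^*$, and they do not depend on $\omega$. We have $V_0(q_k)\le2V_0(q_l)$ for $k\ge l$. Also, by~\eqref{apriori},
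\begin{equation}\label{between}
\|\bar q(t)-q^*\|\le C\big(\|\bar q(t')-q^*\|+\|\bar q(t')-q^*\|^{1/2}\big)
\end{equation}
for $|t-t'|\le h$. Hence, for each $\rho>0$, there is an $\eta>0$ independent of $\omega,t_0,q^0$ such that
\begin{equation}\label{trap}
V_0(q_l)\le\eta\ \Longrightarrow\ \sup_{t\ge t_1+lh}\|\bar q(t)-q^*\|\le\rho.
\end{equation}
Statement~1) follows from~\eqref{between} on $[t_0,t_1]$ and~\eqref{trap} with $l=0$.

Let $U_\eta>0$ be a lower bound for $U$ on $\mathcal S'\cap\{V_0\ge\eta\}$. Suppose that $V_0(q_l)>\eta$ for $l=0,\dots,k-1$. Then~\eqref{mono} and~\eqref{strict} give $U_\eta(k-I_k)h/2\le c_1$, and~\eqref{count} yields
$$
kh\le4c_1/U_\eta+2C\mu^2\Gamma.
$$
Here $\Gamma\le n\ln(2M'/M)+\sum_i\ln(M/v_i^0)$ and $\mu^2=(2\pi/\omega)^{2/m}$. Together with~\eqref{trap}, this proves the estimate in statement~2). Since $\bar v(t)\to0$, the bounds on the fields in Step~1 give $\dot{\bar q}(t)\to0$.

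\emph{Step 6. Approximation of RMSProp.}
Write~\eqref{RMS} as $\dot q=f(q)$. The field $f$ is Lipschitz on bounded subsets of $\mathbb R^n\times[0,\infty)^n$. The cost does not increase along~\eqref{RMS}, so $x(t)$ stays in $\mathcal K$ and $v(t)$ is nonnegative and bounded. In this step, constants may also depend on $J,\mathcal S_0,T,\underline v$.

By~\eqref{apriori} and~\eqref{lower}, $\bar v_i(t)\ge\underline ve^{-C(T+1)}$ on $[t_0,t_0+T+h]$. Hence every cycle in this interval has $z_i=O(\mu)$, and so $z_i^{m-2}=O(\delta)$. By~\eqref{dx}, the starting points of the cycles within one period differ in $\bar x$ by $O(h)$. Now~\eqref{cycle}, \eqref{Y1} and~\eqref{H1} give
$$
q_{k+1}=q_k+hf(q_k)+O(h\delta).
$$
The points $q(t_1+kh)$ satisfy the same relation with remainder $O(h^2)$, and $\bar q(t_1)-q(t_1)=O(\delta)$. The discrete Gr\"onwall inequality and~\eqref{apriori} yield $\bar q(t)-q(t)=O(\delta)$ on $[t_0,t_0+T]$. This is the first part of statement~3).

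Letting $\omega\to\infty$ in statement~2) now shows that $\|q(t)-q^*\|\le\rho$ for $t\ge t_0+T_\rho+1$. For large $\omega$, the two solutions are therefore $2\rho$-close after this time, and they are $O(\delta)$-close before it. Since $\rho$ is arbitrary, the second part follows.

\emph{Step 7. Exponential rate.}
Choose $\vartheta\in(0,1/2]$ with $(1-\vartheta)^3\lambda^*\ge\lambda$. Apply Steps~3 and~4 with this $\vartheta$ and the corresponding $\gamma=\gamma_0$, and let $\omega_\lambda\ge\omega_0$ exceed their thresholds. In the setting of statement~5), $\omega_\lambda$ does not depend on $\mathcal S_0$.

We already know that $q_k\to q^*$. For large $k$, inequality~\eqref{PL} thus holds at $q_k$, and $\sqrt\epsilon/P_i\ge1-\vartheta$. Since
$$
\frac{v_i}{2P_i}=Q(v_i)\frac{P_i+\sqrt\epsilon}{2P_i}\ge(1-\vartheta)Q(v_i),
$$
we get $U(q_k)\ge(1-\vartheta)\lambda^*V_0(q_k)\ge(1-\vartheta)\lambda^*V(q_k)$. By~\eqref{strict}, each sufficiently late regular period multiplies $V$ by at most $e^{-(1-\vartheta)^2\lambda^*h}$. By~\eqref{mono}, the other periods do not increase $V$. Estimate~\eqref{count} now gives $V(q_k)=O(e^{-\lambda kh})$.

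By~\eqref{equiv} and~\eqref{apriori}, $\|\bar v(t)\|=O(e^{-\lambda t})$. Step~1 then gives $\|\dot{\bar x}(t)\|=O(e^{-\lambda t/2})$. Integrating over $[t,\infty)$, we obtain $\|\bar x(t)-x^*\|=O(e^{-\lambda t/2})$. This proves statement~4) and completes statement~5). \hfill$\blacksquare$

\section*{Appendix C. Proof of Theorem~\ref{thm_lim}}

1) The equilibrium condition reads $\mathcal F_i(t,0,J^*)=0$, and $J^*\in\mathbb R$ is arbitrary.

2) By statement~1) and smoothness,
$$
\dot{\bar x}_i=\bar v_iA_i(t,\bar v_i,J(\bar x)),\qquad\dot{\bar v}_i=\bar v_iB_i(t,\bar v_i,J(\bar x)),
$$
where $A_i,B_i$ are continuous and periodic in $t$. Along the exponentially convergent solution, $t^{-1}\ln\bar v_i(t)$ tends to the mean of $B_i(\cdot,0,0)$. This mean is therefore negative. By uniform continuity, there are $\eta,\lambda,C>0$ such that, for any cost,
$$
\bar v_i(t)\le C\bar v_i(0)e^{-\lambda t},\qquad\|\bar x(t)-\bar x(0)\|\le C\|\bar v(0)\|
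$$
as long as $|J(\bar x)|\le\eta$ and $0<\bar v_i\le\eta$ for all $i$. Take $J=\|x-e_1\|^2-1$ and $\bar x(0)=0$, so that $J(\bar x(0))=0$. If all $\bar v_i(0)>0$ are small enough, these estimates keep $|J(\bar x)|$ and $\bar v_i$ below $\eta/2$, and hence they hold for all $t\ge0$. Thus $\bar x(t)$ stays near $0$, while the minimizer is $e_1$.

3) Since $\dot q_+(0)\ne\dot q_-(0)$, there are $a>0$ and $\tau_0\in(0,T]$ such that $\|q_+(t)-q_-(t)\|\ge at$ on $[0,\tau_0]$. Suppose that both errors are at most $d=c/\Lambda$, and put $\tau=3d/a$. If $c$ is small, then $\tau\le\tau_0$, and for $t\in[0,\tau]$ the points $(\bar q_\pm(t),J_\pm(\bar x_\pm(t)))$ lie in $\mathcal N$ within distance $Cd$ of $(q^0,1)$. Here $C$ does not depend on the law. The Lipschitz bound gives
$$
d=a\tau-2d\le\|\bar q_+(\tau)-\bar q_-(\tau)\|\le2C\Lambda d\tau=\frac{6Cc}a\,d.
$$
This is impossible for $c<a/(6C)$. \hfill$\blacksquare$

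\end{document}
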